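\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Worst-case size of overdispersed goodness-of-fit tests of independence
under homogeneous intracluster correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
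\maketitle

\begin{abstract}
Overdispersed goodness-of-fit tests for clustered tables divide a divergence
statistic by an estimated design effect. Their chi-square limit is derived from a
covariance matrix proportional to the multinomial one. This paper determines how
far that assumption can be replaced by homogeneity of the intracluster
correlation, for the test of independence in an $I\times J$ table, $I\le J$, at
nominal level $\alpha<1/2$. Suppose that the correlation is the same in every
cell of every table obtained by merging rows and merging columns. Up to closure,
the limit laws for a growing number of clusters are then exactly those given by
Hurwitz's sums-of-squares formulas. The largest asymptotic size is
$1-\Phi(z_\alpha/\sqrt{I-1})+o(1)$ as $J\to\infty$. For $I\ge3$ and a prescribed
effective cluster size $\nu$, the largest asymptotic size tends to $\alpha$ if and
only if $\nu/\sqrt{IJ}\to0$. It tends to $1/2$ if both $I$ and $\nu/\sqrt{IJ}$
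tend to infinity.
\end{abstract}

\noindent\textbf{Keywords}: Clustered Multinomial Data; Design Effect;
Intracluster Correlation; Log-linear Model; Sums-of-Squares Formula.

\section{Introduction\label{sec1}}

When a contingency table is built from families, litters or neighborhoods, the
members of a cluster tend to respond alike, and the usual goodness-of-fit (GOF)
test-statistics have to be corrected. The simplest correction is a division by one
number, computed from the intracluster correlation coefficient. An analyst may
support it by checking that this coefficient is the same in all the cells, and a
careful one may repeat the check after merging categories. The question studied
here is what such checks guarantee.

Let $\Omega$ be the set of cells $c=(i,j)$ of an $I\times J$ table, with
$2\le I\le J$, and put
\[
M=IJ,\qquad a=I-1,\qquad b=J-1,\qquad d=ab.
\]
A cluster consists of $n\ge2$ exchangeable individuals $X_1,\dots,X_n\in\Omega$,
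each with the positive probability vector $\bp=(p_{ij})$. The frequency tables
$\bY^{(1)},\dots,\bY^{(N)}$ of $N$ independent clusters with a common law are
observed, and $\widehat{\bp}=\sum_\ell\bY^{(\ell)}/(nN)$. The hypothesis is the
log-linear model of independence,
\begin{equation}
H_0:\ \log p_{ij}(\bt)=u+\theta_{1(i)}+\theta_{2(j)},
\qquad\text{that is,}\qquad p_{ij}=p_{i+}p_{+j}. \label{H0}
\end{equation}
For $\rho^2\in[0,1)$, the design effect and the \emph{effective cluster size} are
\[
\vartheta_n=1+(n-1)\rho^2,\qquad \nu=n/\vartheta_n .
\]
The intracluster correlation of a nonempty proper subset of $\Omega$ is the
correlation between its indicators at $X_1$ and at $X_2$. Three conditions are
compared, each of which implies the previous one.
\begin{itemize}
\item[(C)] Every cell has intracluster correlation $\rho^2$.
\item[(R)] Every nonempty proper rectangle $A\times B\subset\Omega$ has
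intracluster correlation $\rho^2$. Equivalently, (C) holds with the same $\rho^2$
after any merging of rows and of columns, the marginal tables included.
\item[(P)] $\mathrm{Var}[\bY^{(\ell)}]
=n\vartheta_n(\mathrm{diag}(\bp)-\bp\bp^T)$.
\end{itemize}

Alonso-Revenga, Mart\'{\i}n and Pardo (2016) proposed the test-statistics
\begin{equation}
\widetilde T=\frac{2nN\,\mathrm{d}_{\phi_1}(\widehat{\bp},
\bp(\widehat{\bt}_{\phi_2}))}{\phi_1''(1)\,\widetilde\vartheta},\qquad
\widetilde\vartheta=\frac{1}{(N-1)(M-1)}\sum_{\ell=1}^N\sum_{c\in\Omega}
\frac{(Y_c^{(\ell)}-n\widehat p_c)^2}{n\,p_c(\widehat{\bt}_{\phi_2})}.
\label{T}
\end{equation}
Here $\mathrm{d}_\phi(\bp,\boldsymbol q)=\sum_cq_c\phi(p_c/q_c)$, and
$\widehat{\bt}_{\phi}$ minimizes $\mathrm{d}_{\phi}(\widehat{\bp},\bp(\bt))$. The
functions $\phi$ are taken convex and twice continuously differentiable, with
$\phi(1)=\phi'(1)=0<\phi''(1)$. Those authors obtained the limit $\chi^2_d$ from
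(P) alone, and they presented (P) as a consequence of (C). Their limit theorems
assume (P) and are not in dispute. The implication, however, is false, even with
(R) in place of (C).

Earlier work follows two lines. Cohen (1976), Altham (1976) and Brier (1980)
studied cluster models in which (P) holds. Fellegi (1980), Holt et al.\ (1980) and
Rao and Scott (1981) considered general designs, for which the limit is a weighted
sum of $\chi_1^2$ variables that the design effects of the cells do not determine.
Closest to this paper are Bedrick (1983) and Rao and Scott (1984). They showed
that, for (\ref{H0}), the design effects of the cells and margins determine the
\emph{mean} of the limit. Hence under (R) the limit of $\widetilde T$ has the
correct mean. To our knowledge, neither the set of possible limits nor the largest
size has been found under (R), and the same is true of the largest size under (C)
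for a given cluster size.

Fix $\alpha\in(0,1/2)$ and put $\overline\Phi=1-\Phi$. Let $z_\alpha$ and
$\chi^2_{d,\alpha}$ be the upper $\alpha$-quantiles of $\mathcal N(0,1)$ and
$\chi^2_d$. Define
\[
\alpha_R(n,\rho^2)=\sup\ \lim_{N\to\infty}\Pr(\widetilde T>\chi^2_{d,\alpha}),
\qquad \alpha_R^*=\sup_{n,\rho^2}\alpha_R(n,\rho^2),
\]
where the first supremum is over all cluster laws, with any margins, that satisfy
$H_0$ and (R). Define $\alpha_C(n,\rho^2)$ likewise from (C). The limit in $N$ is
thus always taken before the table grows. The main results are the following.
\begin{enumerate}
\item Under (R), the limit laws are, up to closure, those given by the identities
that write $(x_1^2+\dots+x_a^2)(y_1^2+\dots+y_b^2)$ as a sum of squares of real
bilinear forms (Theorem \ref{ThH}). Moreover,
$\alpha_R^*=\overline\Phi(z_\alpha/\sqrt{I-1})+o(1)$ as $J\to\infty$, uniformly in
$I\le J$ (Theorem \ref{ThStar}).
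\item Under (C), clusters of fixed size already invalidate the test. If $\nu$ and
$\vartheta_n$ are fixed integers, then
$\alpha_C(n,\rho^2)\to\overline\Phi(z_\alpha/\sqrt\nu)$ as $I\to\infty$
(Theorem \ref{ThC}).
\item Under (R), there is a threshold at $\nu\asymp\sqrt M$. For $I\ge3$ and
$J\to\infty$, $\alpha_R(n,\rho^2)\to\alpha$ if and only if $\nu/\sqrt M\to0$. If
$I\to\infty$ and $\nu/\sqrt M\to\infty$, the limit is $1/2$
(Theorem \ref{ThMain}).
\end{enumerate}

The examples use classical algebraic tools. These are the Hurwitz--Radon theorem
(see Shapiro, 2000), the quadratic-residue matrices of Paley (1933), the binary
quadratic forms behind Kerdock codes (see Calderbank et al., 1997), and the
Jordan--Wigner signs for anticommuting matrices. That a quadratic form is not
determined by its values on tensor products is also well known in the theory of
biquadratic forms (see Choi, 1975).

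\section{Asymptotic distribution of the GOF test-statistics for equal cluster
sizes\label{sec2}}

From now on $H_0$ is assumed. Let $u_1,\dots,u_a$ and $v_1,\dots,v_b$ be
orthonormal bases of the centered functions of the row and of the column, with
respect to the margins of $\bp$. The products $u_k\otimes v_l$, listed
lexicographically as $f_1,\dots,f_d$, form an orthonormal basis of the
\emph{interaction space} in $L^2(\bp)$. Put
\[
\Delta(c,c')=\Pr(X_1=c,X_2=c')-\rho^2p_c\,1_{\{c=c'\}}-(1-\rho^2)p_cp_{c'}.
\]
This is a symmetric matrix with zero row sums, and $\Delta(f,g)$ denotes its
bilinear form. Since
$\mathrm{Cov}[f(X_1),f(X_2)]=\rho^2\mathrm{Var}[f(X_1)]+\Delta(f,f)$, a set has
intracluster correlation $\rho^2$ exactly when $\Delta(f,f)=0$ for its indicator
$f$. The matrix
\begin{equation}
\bV=\frac1{n\vartheta_n}\Big(\mathrm{Cov}\Big[\sum_hf_k(X_h),\sum_hf_l(X_h)\Big]
\Big)_{k,l}=\bI_d+\frac{n-1}{\vartheta_n}\big(\Delta(f_k,f_l)\big)_{k,l}
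\label{V}
\end{equation}
has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. Write
$Q_{\bV}=\sum_k\lambda_kZ_k^2$, with independent standard normal $Z_k$. The
identity $(n-1)(1-\rho^2)/\vartheta_n=\nu-1$ is used repeatedly.

The first statement is the limit theorem of Rao and Scott (1981), in the form
needed for (\ref{T}).

\begin{theorem}\label{ThL}
Under (C), $\widetilde T\overset{\mathcal L}{\longrightarrow}Q_{\bV}$ as
$N\to\infty$.
\end{theorem}

\begin{proof}
Let $\widehat g(c)=\widehat p_c/p_c-1$, so that $\|\widehat g\|=O_p(N^{-1/2})$ in
$L^2(\bp)$. The usual expansions of $\widehat{\bt}_{\phi_2}$ and
$\mathrm d_{\phi_1}$ (Pardo, 2006) concern functions of $\widehat{\bp}$ near $\bp$,
and do not depend on the sampling scheme. They show that $\widehat{\bt}_{\phi_2}$
is consistent, and that $2\mathrm d_{\phi_1}/\phi_1''(1)$ equals, up to
$o(\|\widehat g\|^2)$, the squared distance from $\widehat g$ to the tangent space
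of the model. That space is spanned by the $u_k$ and the $v_l$. Hence
\[
\widetilde\vartheta\,\widetilde T=\sum_{k=1}^d\Big(\frac1{\sqrt{nN}}
\sum_{\ell=1}^N\sum_{h=1}^nf_k(X_h^{(\ell)})\Big)^2+o_p(1)
\overset{\mathcal L}{\longrightarrow}\vartheta_nQ_{\bV}
\]
by the Central Limit Theorem. By (C),
$\mathrm{Var}[Y_c^{(\ell)}]=n\vartheta_np_c(1-p_c)$. Therefore
$\widetilde\vartheta$ converges in probability to
$\vartheta_n\sum_c(1-p_c)/(M-1)=\vartheta_n$.
\end{proof}

A positive semidefinite $d\times d$ matrix $\bV$ will be called a
\emph{composition matrix} if
\begin{equation}
(\bx\otimes\by)^T\bV(\bx\otimes\by)=\|\bx\|^2\|\by\|^2,\qquad
\bx\in\mathbb R^a,\ \by\in\mathbb R^b. \label{comp}
\end{equation}
These matrices form a compact convex set that contains $\bI_d$. Those of rank at
most $r$ are the matrices of the \emph{sums-of-squares formulas of size}
$[a,b,r]$, which write $\|\bx\|^2\|\by\|^2$ as a sum of $r$ squares of real
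bilinear forms. The Hurwitz--Radon theorem (see Shapiro, 2000) states that a
formula of size $[a,b,b]$ exists if and only if $a\le\mathrm{HR}(b)$. Here
$\mathrm{HR}(b)=8s+2^t$ when $b$ is an odd multiple of $2^{4s+t}$, $0\le t\le3$.

\begin{theorem}\label{ThH}
(a) Condition (R) is equivalent to
\begin{equation}
\Delta((i,j),(i',j'))=-\Delta((i,j'),(i',j))\quad\text{for all }i,i',j,j',
\label{odd}
\end{equation}
and it implies that $\bV$ is a composition matrix.

(b) Conversely, let $\bp$ satisfy $H_0$, and let $n\ge2$ and
$0<\rho^2\le\min_cp_c/M$. Every composition matrix with
$\lambda_d\ge1/\vartheta_n$ is the matrix (\ref{V}) of a cluster law that
satisfies (R) with these $\bp$, $n$ and $\rho^2$.

Consequently, the closure of the set of limit laws of $\widetilde T$ under (R),
over all $n$ and $\rho^2$, is the set of laws of $Q_{\bV}$ with $\bV$ a
composition matrix.
\end{theorem}

\begin{proof}
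(a) Condition (R) says that $\Delta(u\otimes v,u\otimes v)=0$ whenever $u$ and $v$
take values in $\{0,1\}$. A quadratic form that vanishes on all such vectors is
zero. Applying this to $u$ and then to $v$ gives the equality for all real $u$ and
$v$. Polarization in each of them yields
$\Delta(u\otimes v,u'\otimes v')=-\Delta(u\otimes v',u'\otimes v)$, which is
(\ref{odd}). The converse follows by taking $u'=u$ and $v'=v$. Finally,
(\ref{comp}) follows from (\ref{V}) with $u=\sum_kx_ku_k$ and $v=\sum_ly_lv_l$.

(b) The matrix $\bV'=(\vartheta_n\bV-\bI_d)/(\vartheta_n-1)$ is positive
semidefinite and satisfies (\ref{comp}). In particular its diagonal entries are
$1$. On the centered functions, consider the operator that acts as $\bV'$ on the
interaction space and as the identity on its orthogonal complement. Let
$w_1,\dots,w_{M-1}$ be orthonormal eigenfunctions, with eigenvalues $\mu_k\ge0$,
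whose sum is $M-1$. With independent uniform signs $\varepsilon_k$, put
$g=\rho\sum_k\varepsilon_k\sqrt{\mu_k}\,w_k$. Since
$\sum_kw_k(c)^2\le1/p_c$, the Cauchy--Schwarz inequality gives
$g(c)^2\le\rho^2M/p_c\le1$.

Given $g$, draw the $n$ individuals independently with probabilities
$p_c(1+g(c))$. Each of them has law $\bp$. For a function $f$ with interaction
coordinates $\boldsymbol z=(\langle f,f_k\rangle)_k$,
\[
\Delta(f,f)=\mathrm E\langle f,g\rangle^2-\rho^2\mathrm{Var}[f(X_1)]
=\rho^2\boldsymbol z^T(\bV'-\bI_d)\boldsymbol z .
\]
If $f=u\otimes v$, then $\boldsymbol z$ is a tensor product and this vanishes, so
(R) holds. The matrix (\ref{V}) equals
$\bI_d+(1-1/\vartheta_n)(\bV'-\bI_d)=\bV$.

For the last assertion, any composition matrix $\bV$ is the limit of
$(1-\varepsilon)\bV+\varepsilon\bI_d$ as $\varepsilon\downarrow0$. These matrices
are attained for large $n$, because $\vartheta_n\to\infty$.
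\end{proof}

\begin{corollary}\label{CorH}
Every composition matrix satisfies
\[
\tr(\bV)=d,\qquad\lambda_1\le a,\qquad\sum_k\lambda_k^2\le ad .
\]
Equality in the second relation is possible for all $a\le b$. Equality in the
third is possible if and only if $a\le\mathrm{HR}(b)$, and then $Q_{\bV}$ has the
law of $a\chi^2_b$. In particular, (R) forces the limit $\chi^2_d$ for all $n$ and
$\rho^2$ if and only if $I=2$.
\end{corollary}

\begin{proof}
The diagonal entries of $\bV$ equal $1$. By the singular value decomposition, a
unit vector of $\mathbb R^d$ has the form
$\boldsymbol z=\sum_{k\le a}s_k\bx_k\otimes\by_k$, with unit vectors
$\bx_k,\by_k$ and $\sum_ks_k^2=1$. Thus
$\|\bV^{1/2}\boldsymbol z\|\le\sum_k|s_k|\le\sqrt a$. This bound is attained by
Lagrange's identity
\[
\|\bx\|^2\|\by\|^2=\Big(\sum_{k\le a}x_ky_k\Big)^2+\sum_{k<l\le a}(x_ky_l-x_ly_k)^2
+\sum_{k\le a<l}(x_ky_l)^2,
\]
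whose first bilinear form has a coefficient vector of squared norm $a$. The third
relation follows from the first two. It is an equality exactly when all nonzero
eigenvalues equal $a$. By the first two relations, this means that the rank is at
most $b$, and the Hurwitz--Radon theorem applies.

If $a=1$, then $\bV=\bI_d$. If $a>1$, Lagrange's identity and
Theorem \ref{ThH} give limit laws with variance larger than $2d$.
\end{proof}

The construction in Theorem \ref{ThH} uses large clusters. For a given $\nu$ there
are further restrictions, which come from the nonnegativity of the joint
probabilities of two individuals.

\begin{theorem}\label{ThNu}
(a) Under (C), $\lambda_1\le\nu$ and $\tr(\bV)\le d+2(\nu-1)$. If, in addition, a
cluster never occupies two cells of the same row or column, then $\tr(\bV)\ge d$.

(b) Under (R),
\begin{equation}
\frac1d\sum_{k=1}^d(\lambda_k-1)^2\le\frac{(\nu-1)^2}{M}. \label{HS}
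\end{equation}
\end{theorem}

\begin{proof}
(a) The first bound follows from
$\mathrm{Var}[\sum_hf(X_h)]\le n^2\mathrm{Var}[f(X_1)]$. For the second,
\[
\sum_kf_k(i,j)f_k(i',j')=\Big(\frac{1_{\{i=i'\}}}{p_{i+}}-1\Big)
\Big(\frac{1_{\{j=j'\}}}{p_{+j}}-1\Big).
\]
Since $\Delta$ has zero diagonal and zero row sums,
\[
\tr(\bV)-d=-\frac{n-1}{\vartheta_n}\Big(\sum_{i,\,j\ne j'}
\frac{\Delta((i,j),(i,j'))}{p_{i+}}+\sum_{j,\,i\ne i'}
\frac{\Delta((i,j),(i',j))}{p_{+j}}\Big).
\]
For $c\ne c'$ we have
\begin{equation}
\Delta(c,c')\ge-(1-\rho^2)p_cp_{c'}, \label{low}
\end{equation}
with equality if $c$ and $c'$ are never occupied together. Both assertions on the
trace follow.

(b) By (\ref{odd}) and symmetry, $\Delta((i,j),(i',j'))=0$ if $i=i'$ or $j=j'$.
Otherwise, apply (\ref{low}) to both sides of (\ref{odd}). As
$p_{ij'}p_{i'j}=p_{ij}p_{i'j'}$ under $H_0$, this gives
$|\Delta(c,c')|\le(1-\rho^2)p_cp_{c'}$. By Bessel's inequality in
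$L^2(\bp\otimes\bp)$,
\[
\sum_{k,l}\Delta(f_k,f_l)^2\le\sum_{c,c'}\frac{\Delta(c,c')^2}{p_cp_{c'}}
\le(1-\rho^2)^2\Big(1-\sum_ip_{i+}^2\Big)\Big(1-\sum_jp_{+j}^2\Big)
\le(1-\rho^2)^2\frac dM .
\]
Now (\ref{V}) gives (\ref{HS}).
\end{proof}

Examples with prescribed $n$ and $\rho^2$ are built from the following objects. A
\emph{design of length} $m\ge2$ is a tuple $(\xi_1,\dots,\xi_m)$ of random cells,
each with law $\bp$, such that
\[
\Pr(\xi_h=c,\xi_{h'}=c')=(1+S(c,c'))p_cp_{c'},\qquad h\ne h',
\]
for a kernel $S$ that has the antisymmetry (\ref{odd}). Let $\bS$ be the
$d\times d$ matrix with entries $\sum_{c,c'}S(c,c')f_k(c)f_l(c')p_cp_{c'}$.

\begin{lemma}\label{LemClump}
Let a design of length $m$ be given, and let $n\ge2$, $\rho^2\in[0,1)$ and
$0\le\beta\le\nu-1$. There is a cluster law that satisfies (R) and has
$\bV=\bI_d+\beta\bS$ in each of these cases:
\[
\text{(i) }\ m\ge\min(n,\rho^{-2});\qquad
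\text{(ii) }\ \nu\ge2\ \text{ and }\ \beta\le(m-1)/8 .
\]
\end{lemma}

\begin{proof}
(i) There is a random map $\tau:\{1,\dots,n\}\to\{1,\dots,m\}$ with
$\Pr(\tau(h)=\tau(h'))=\rho^2$ for all $h\ne h'$. To obtain it, start from an
injection if $m\ge n$, and from independent uniform values otherwise. Then replace
it by a constant map with a suitable probability.

Take $\tau$ independent of the design, and let the individuals be
$\xi_{\tau(1)},\dots,\xi_{\tau(n)}$ in random order. Then
$\Delta(c,c')=(1-\rho^2)S(c,c')p_cp_{c'}$. Hence (R) holds and
$\bV=\bI_d+(\nu-1)\bS$. Smaller values of $\beta$ are obtained by mixing the
design with a tuple of independent cells.

(ii) Put $\mu=\min(n,\rho^{-2})$. Since $1/\nu=\rho^2+(1-\rho^2)/n$, we have
$\mu\le2\nu$. By (i) it may be assumed that $m<\mu$. Join $\lceil\mu/m\rceil$
independent copies of the design and permute the points at random. The result is a
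design whose length $m'$ satisfies $\mu\le m'\le4\nu$. Its kernel is
$S\,(m-1)/(m'-1)$. Apply (i) to it, and note that
$(\nu-1)(m-1)/(4\nu)\ge(m-1)/8$.
\end{proof}

\begin{corollary}\label{CorP}
Let $I=J$ be a prime congruent to $3$ modulo $4$, with $I\ge\min(n,\rho^{-2})$.
Then equality holds in (\ref{HS}) for some cluster law that satisfies (R). Its
eigenvalues are $1\pm(\nu-1)/I$, each with multiplicity $d/2$.
\end{corollary}

\begin{proof}
Identify $\Omega$ with $\mathbb F_I^2$. Let $\eta$ be the Legendre symbol, which
is an odd function here. Choose a uniform cell $c_0$ and, independently, a vector
$(s,t)$ with probabilities $(1+\eta(s)\eta(t))/M$. The law of $(s,t)$ is invariant
under multiplication by nonzero scalars. Hence the points $c_0+h(s,t)$,
$h\in\mathbb F_I$, form a design with kernel $\eta(i-i')\eta(j-j')$.

By the value of the quadratic Gauss sum, the kernel $\eta(i-i')$ acts on the
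centered functions with eigenvalues $\pm\sqrt{-1/I}$, in equal numbers. So $\bS$
has eigenvalues $\pm1/I$ in equal numbers. Apply Lemma \ref{LemClump}(i) with
$\beta=\nu-1$.
\end{proof}

\section{Worst-case size of the GOF test-statistics for equal cluster
sizes\label{sec3}}

Three facts on quadratic forms are collected first. The bound $1/2$ in part (b) is
known (see Sz\'ekely and Bakirov, 2003), and a short proof is included.

\begin{lemma}\label{LemQ}
Let $\bV$ be a positive semidefinite $d\times d$ matrix.

(a) If $d\to\infty$, $\lambda_1=O(1)$, $\tr(\bV)=d+O(1)$ and
$\sum_k\lambda_k^2/d\to\kappa$, then
$\Pr(Q_{\bV}>\chi^2_{d,\alpha})\to\overline\Phi(z_\alpha/\sqrt\kappa)$.

(b) If $\tr(\bV)=d$, then $\Pr(Q_{\bV}>d)<1/2$.

(c) If $\tr(\bV)=d\ge10$, then
$\sup_x|\Pr(Q_{\bV}>x)-\Pr(\chi^2_d>x)|\le\frac8d\sum_k(\lambda_k-1)^2$.
\end{lemma}

\begin{proof}
Part (a) follows from Lyapunov's theorem and
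$\chi^2_{d,\alpha}=d+(z_\alpha+o(1))\sqrt{2d}$. The other parts use the inversion
formula of Gil-Pelaez (1951),
\[
\Pr(Q_{\bV}>x)=\frac12+\frac1\pi\int_0^\infty
\frac{\mathrm{Im}(e^{-\mathrm itx}\varphi(t))}{t}\,dt,\qquad
\varphi(t)=\prod_k(1-2\mathrm it\lambda_k)^{-1/2}.
\]

(b) For $x=d$ the integrand is $-|\varphi(t)|\sin\psi(t)/t$, where
$\psi(t)=\frac12\sum_k(2\lambda_kt-\arctan2\lambda_kt)$. The derivative $\psi'$ is
positive and increasing. The substitution $s=\psi(t)$ turns the integral into
$-\int_0^\infty H(s)\sin s\,ds$, where $H=|\varphi|/(t\psi')$ is positive and
strictly decreasing. Pairing consecutive half-periods shows that this is negative.

(c) Put $D=\sum_k(\lambda_k-1)^2$. It may be assumed that $D\le d/8$, and then at
least $d/2$ eigenvalues are at least $1/2$. For $0\le s\le1$, let $\varphi_s$
correspond to the weights $\lambda_k(s)=1+s(\lambda_k-1)$. Then
$|\varphi_s(t)|\le(1+t^2)^{-d/8}$. Since $\sum_k(\lambda_k-1)=0$,
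\[
\Big|\frac{\partial}{\partial s}\log\varphi_s(t)\Big|
=\Big|\sum_k\mathrm it(\lambda_k-1)\Big(\frac1{1-2\mathrm it\lambda_k(s)}
-\frac1{1-2\mathrm it}\Big)\Big|\le2st^2D .
\]
The supremum is therefore at most
$\frac D\pi\int_0^\infty t(1+t^2)^{-d/8}dt=\frac{4D}{\pi(d-8)}\le\frac{8D}{d}$.
\end{proof}

\begin{theorem}\label{ThC}
Let $n$ and $\rho^2$ be fixed and let $I\to\infty$, with $J\ge I$. Then
\[
\limsup\alpha_C(n,\rho^2)\le\overline\Phi(z_\alpha/\sqrt\nu).
\]
If $\nu$ and $\vartheta_n$ are integers, then $\alpha_C(n,\rho^2)$ converges to
this bound.
\end{theorem}

\begin{proof}
If $\tr(\bV)<d$, increase the eigenvalues, keeping them at most $\nu$, until their
sum is $d$. This can only increase the size. By Theorem \ref{ThNu}(a) we then have
$\tr(\bV)=d+O(1)$ and $\sum_k\lambda_k^2\le\nu d+O(1)$. The upper bound follows
from Lemma \ref{LemQ}(a), applied along subsequences.

For the lower bound, list the cells one wrapped diagonal after another: for
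$t=0,\dots,J-1$, list $(i,\,i+t\bmod J)$, $i=1,\dots,I$. Fewer than $I$
consecutive cells always lie in different rows and different columns. Let
$I\ge2\nu$, and cut the list into $\lfloor M/\nu\rfloor$ groups with lengths
between $\nu$ and $2\nu-1$.

Choose a uniform cell. With probability $1/M$, put the whole cluster in it.
Otherwise choose at random $\nu$ different cells of its group, and put
$\vartheta_n$ individuals in each, in random order. Every individual is uniform on
$\Omega$. Since $(\vartheta_n-1)/(n-1)=\rho^2$,
\[
\Pr(X_2=c\mid X_1=c)=\frac1M+\Big(1-\frac1M\Big)\rho^2,
\]
which is (C). Theorem \ref{ThNu}(a) gives $\tr(\bV)=d+O(1)$.

If $f$ is constant on each group, then
$\mathrm{Var}[\sum_hf(X_h)]=n^2\mathrm{Var}[f(X_1)]$. The interaction space has
codimension $I+J-1$, so at least $\lfloor M/\nu\rfloor-I-J+1$ eigenvalues equal
$\nu$. Hence $\sum_k\lambda_k^2/d\to\nu$, and Lemma \ref{LemQ}(a) applies.
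\end{proof}

\begin{theorem}\label{ThStar}
As $J\to\infty$, uniformly in $2\le I\le J$,
\[
\alpha_R^*=\overline\Phi\Big(\frac{z_\alpha}{\sqrt{I-1}}\Big)+o(1).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{ThH}, $\alpha_R^*$ is the maximum of
$\Pr(Q_{\bV}>\chi^2_{d,\alpha})$ over the composition matrices. It suffices to
treat sequences along which $a$ is constant or tends to infinity. In the first
case the upper bound follows from Corollary \ref{CorH} and Lemma \ref{LemQ}(a). In
the second it follows from Lemma \ref{LemQ}(b), since $\chi^2_{d,\alpha}>d$ for
large $d$.

For the lower bound, take $k=a$ in the first case and any fixed $k$ in the second.
Divide the coordinates of $\bx$ into $\lfloor a/k\rfloor$ groups of $k$, and those
of $\by$ into $\lfloor b/2^k\rfloor$ groups of $2^k$. For each pair of groups use
a formula of size $[k,2^k,2^k]$, which exists because $\mathrm{HR}(2^k)\ge k$.
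Keep each remaining product of coordinates as a single square.

The resulting composition matrix is block diagonal. By Corollary \ref{CorH},
applied to the blocks, $\lambda_1\le k$ and $\sum_l\lambda_l^2/d\to k$. Hence
$\liminf\alpha_R^*\ge\overline\Phi(z_\alpha/\sqrt k)$. In the second case, let
$k\to\infty$.
\end{proof}

By (\ref{HS}), no such distortion can occur when $\nu=o(\sqrt M)$. The next lemma
provides designs of length of order $\sqrt M$ whose effect is an arbitrarily large
multiple of that in Corollary \ref{CorP}. The operator norm is denoted by
$\|\cdot\|_{\mathrm{op}}$ and the Hilbert--Schmidt norm by $\|\cdot\|_2$.

\begin{lemma}\label{LemD}
For each integer $K\ge3$ there is a constant $C_K$ with the following property. If
$K\le I\le J$ and $J\ge C_K$, there are a vector $\bp$ that satisfies $H_0$ and a
design of length $m$ such that
\[
\tfrac12\sqrt M\le m\le C_K\sqrt M,\qquad m\|\bS\|_{\mathrm{op}}\le K,\qquad
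m^2\|\bS\|_2^2\ge\frac{KM}{200}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a reduced table.} Fix a finite field $\mathbb K$ of characteristic
$2$ with distinct elements $t_1,\dots,t_K$. Let $\Tr:\mathbb K\to\mathbb F_2$ be
its trace, so that $\Tr(t^2)=\Tr(t)$. Choose the largest integers $D_1,D_2\ge0$,
and then the largest integers $R_1,R_2\ge1$, such that
\[
I_0=KR_1|\mathbb K|^{2D_1}\le I,\qquad J_0=2^{K+1}R_2|\mathbb K|^{2D_2}\le J .
\]
Then $I_0J_0\ge M/4$ and $R_1,R_2<|\mathbb K|^2$.

It suffices to build the design on the uniform $I_0\times J_0$ table. One row and
one column can then be split at random, independently for each point, to obtain
$I$ rows and $J$ columns. This preserves $H_0$, the antisymmetry (\ref{odd}) and
the nonzero eigenvalues of $\bS$.

Index the rows by $(k,r_1,x)$ and the columns by $(s,r_2,y,\sigma)$, where
\[
1\le k\le K,\quad 1\le r_i\le R_i,\quad x\in\mathbb K^{2D_1},\quad
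s\in\mathbb F_2^K,\quad y\in\mathbb K^{2D_2},\quad\sigma\in\mathbb F_2 .
\]
A cell thus consists of a \emph{label} $(k,s,r_1,r_2)$, a vector $w=(x,y)$ in
$\mathcal E=\mathbb K^{2D_1+2D_2}$, and a bit $\sigma$. The number of labels,
$\Lambda=K2^KR_1R_2$, is bounded in terms of $K$. Also
$I_0J_0=2\Lambda|\mathcal E|$, and $|\mathcal E|\to\infty$ as $J\to\infty$.

Let $e_1,\dots,e_K$ be the unit vectors of $\mathbb F_2^K$. Call two different
labels \emph{linked} if they have the same value of $(s+e_k,r_1,r_2)$. This divides
the labels into classes with $K$ members, one for each value of $k$.

\emph{Step 2: a random family for each label.} On $\mathcal E$ consider the
quadratic form $F(w)=\sum_iw_{2i-1}w_{2i}$. The associated bilinear form
$\omega(w,w')=F(w+w')+F(w)+F(w')$ is alternating and nondegenerate. Let $L$ be a
uniformly random $\mathbb K$-subspace that equals its own $\omega$-orthogonal
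complement, so that $|L|=|\mathcal E|^{1/2}$. The symplectic group is transitive
on nonzero vectors. Hence a random nonzero element of $L$ is uniform on
$\mathcal E\setminus\{0\}$.

The function $\sqrt F$ is linear on $L$. So there is a vector $z$, chosen as a
function of $L$, with $F(u)=\omega(z,u)^2$ for $u\in L$. We claim that
$\Tr F(z)=0$. The sum of $(-1)^{\Tr F}$ over a coset $w+L$ is
\[
(-1)^{\Tr F(w)}\sum_{u\in L}(-1)^{\Tr\,\omega(w+z,u)},
\]
which vanishes unless the coset is $z+L$. The sum over $\mathcal E$ is therefore
$(-1)^{\Tr F(z)}|L|$. Direct summation over pairs of coordinates gives
$|\mathcal E|^{1/2}$, which proves the claim.

Independently for each class, draw $L$, uniform vectors $w_0,v\in\mathcal E$ and a
uniform bit $\sigma_0$, all independent. The \emph{family} of a label
$(k,s,r_1,r_2)$ in that class consists of the $|L|$ pairs
\begin{align*}
w&=w_0+t_k^2v+t_kz+u,\\
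\sigma&=\sigma_0+\sum_{j<k}s_j+\Tr\big(t_k^2F(v)+t_k\omega(v,z)+\omega(v,u)\big),
\qquad u\in L .
\end{align*}
Two different random members of one family are uniform on the pairs with
$w\ne w'$. Indeed, $w+w'=u+u'$ is uniform among the nonzero vectors. Given that
vector, $v$ makes $\sigma+\sigma'=\Tr\,\omega(v,u+u')$ uniform. Given both, $w_0$
and $\sigma_0$ make $(w,\sigma)$ uniform.

Now take random members of the families of two linked labels, and put
$t=t_k+t_{k'}\ne0$ and $\bar u=u+u'$. The triple $(w,w',\sigma)$ is uniform,
because $(w_0,v,\sigma_0)$ is. Since $w+w'=t^2v+tz+\bar u$,
\[
\frac{F(w+w')}{t^2}=t^2F(v)+t\omega(v,z)+\omega(v,\bar u)+F(z)
+\frac{\omega(z,\bar u)^2}{t^2}+\frac{\omega(z,\bar u)}{t}.
\]
The last three terms together have trace zero. So the two members are uniform
subject to the single constraint
\begin{equation}
B:=\sigma+\sigma'+\sum_{j<k}s_j+\sum_{j<k'}s'_j
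+\Tr\frac{F(w+w')}{(t_k+t_{k'})^2}=0, \label{B}
\end{equation}
and their density with respect to the uniform law is $1+(-1)^B$.

\emph{Step 3: the design.} Give independent uniform labels to $m=\Lambda|L|/2$
points. If some label occurs more than $|L|$ times, give the points independent
uniform pairs $(w,\sigma)$. Otherwise proceed as follows.
\begin{itemize}
\item With probability $1/|\mathcal E|$, draw independently one uniform $w$ for
each label and one uniform $\sigma$ for each point.
\item With the remaining probability, give each point a random member of the
family of its label, sampling without replacement.
\end{itemize}
Consider two points, given their labels. If the labels are equal, their pairs
$(w,\sigma)$ are independent and uniform, because the first option supplies exactly
the missing mass on $w=w'$. The same holds if the labels belong to different
classes. The joint density of two points is therefore $1+S$, where
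\[
S=\gamma\,1_{\{\text{the labels are linked}\}}(-1)^B .
\]
Here $\gamma$ is $1-1/|\mathcal E|$ times the probability that no label occurs
more than $|L|$ times, given two specified different labels for the two points. By
symmetry, $\gamma$ does not depend on those labels. Each label count has mean
$|L|/2+O(1)$ and variance $O(|L|)$, so $\gamma\to1$ as $J\to\infty$.

Exchange the columns of the two cells. Linked labels stay linked, and $w+w'$ and
$\sigma+\sigma'$ do not change. Since $s+s'=e_k+e_{k'}$, the two sums over $j$ in
(\ref{B}) change in total by $1_{\{k'<k\}}+1_{\{k<k'\}}=1$. Hence $S$ satisfies
(\ref{odd}), and the points form a design.

\emph{Step 4: the norms.} We have $m^2=\Lambda I_0J_0/8$ and $\Lambda\ge24$, which
gives the bounds on $m$. Regard $S$ as an integral operator on $L^2(\bp)$. For
$t\ne0$, all Fourier coefficients of $(-1)^{\Tr(F/t^2)}$ have modulus $1/|L|$, as
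summation over pairs of coordinates shows. The block of $S$ for two linked labels
therefore has norm $\gamma/(\Lambda|L|)$. Each label is linked to $K-1$ others, so
$m\|\bS\|_{\mathrm{op}}\le m\|S\|_{\mathrm{op}}\le K$. Also,
$\|S\|_2^2=\gamma^2(K-1)/\Lambda$.

It remains to pass to the interaction space. Averaging over the bit shows that $S$
annihilates the functions of the row alone. Let $\Pi$ be the projection on the
functions of the column alone. Then
\[
\|\bS\|_2^2=\|(1-\Pi)S(1-\Pi)\|_2^2\ge\|S\|_2^2-2\|S\Pi\|_2^2 .
\]
The kernel of $S\Pi$ is the average of $S(c,c')$ over the row of $c'$. Given $c$
and the column of $c'$, at most one of the $K$ values of $k'$ gives linked labels.
The Cauchy--Schwarz inequality yields $\|S\Pi\|_2^2\le\|S\|_2^2/K$. Thus
\[
m^2\|\bS\|_2^2\ge\gamma^2\,\frac{(K-1)(K-2)}{K}\,\frac{I_0J_0}{8}
\ge\gamma^2\,\frac{KM}{144},
\]
which exceeds $KM/200$ for large $J$.
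\end{proof}

\begin{theorem}\label{ThMain}
(a) If $d\ge10$, every cluster law that satisfies (R) has
\[
\Big|\lim_{N\to\infty}\Pr(\widetilde T>\chi^2_{d,\alpha})-\alpha\Big|
\le\frac{8(\nu-1)^2}{IJ}.
\]
Consider now any sequence of values $(I,J,n,\rho^2)$ with $3\le I\le J$ and
$J\to\infty$.

(b) $\alpha_R(n,\rho^2)\to\alpha$ if and only if $\nu/\sqrt{IJ}\to0$.

(c) If $I\to\infty$ and $\nu/\sqrt{IJ}\to\infty$, then $\alpha_R(n,\rho^2)\to1/2$.
\end{theorem}

\begin{proof}
Part (a) follows from $\tr(\bV)=d$, (\ref{HS}) and Lemma \ref{LemQ}(c). It gives
the ``if'' part of (b).

Fix $K\ge3$ and $t\in(0,1/9]$, with $K\le I$, and take the design of Lemma
\ref{LemD}. Suppose that eventually $tm\le\nu-1$. Since $m\to\infty$, Lemma
\ref{LemClump}(ii) eventually gives a cluster law that satisfies (R) and has
$\bV=\bI_d+tm\bS$. For this law,
\[
\tr(\bV)=d,\qquad\lambda_1\le1+K,\qquad
\frac1d\sum_k\lambda_k^2\ge1+\frac{t^2K}{200}.
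\]
Lemma \ref{LemQ}(a), applied along subsequences, gives
\begin{equation}
\liminf\alpha_R(n,\rho^2)\ge
\overline\Phi\Big(\frac{z_\alpha}{\sqrt{1+t^2K/200}}\Big)>\alpha. \label{LB}
\end{equation}

If $\nu/\sqrt M$ stays away from zero along a subsequence, then (\ref{LB}) holds
along it with $K=3$ and some small $t$, because $m\le C_3\sqrt M$. This completes
(b). In the setting of (c), (\ref{LB}) holds with $t=1/9$ and every $K$, so the
lower limit is at least $1/2$. The upper limit is at most $1/2$ by Lemma
\ref{LemQ}(b).
\end{proof}

\begin{remark}
Since $\nu\le\min(n,\rho^{-2})$, condition (R) protects the test in large tables
whenever the cluster size is bounded or $\rho^2$ is bounded away from zero. By
Theorem \ref{ThC}, condition (C) does not. The exact limit of
$\alpha_R(n,\rho^2)$ when $\nu/\sqrt M$ tends to a positive constant is not
determined here.
\end{remark}

\begin{remark}
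The only property of $\widetilde\vartheta$ that has been used is its convergence
to $\vartheta_n$. The results therefore hold for all $\phi_1$ and $\phi_2$, and for
any consistent estimator of $\vartheta_n$, such as that of Brier (1980). A better
estimator of $\rho^2$ cannot remove the distortion. The results do not concern
tests that estimate the whole matrix $\bV$.
\end{remark}

\section{Worst-case size of the GOF test-statistics for unequal cluster
sizes\label{sec4}}

Suppose that there are $N_g$ clusters of size $n_g\ge2$, with a common law for each
$g=1,\dots,G$. All groups have the same $\bp$ and $\rho^2$, and the weights
$w_g=n_gN_g/\sum_hn_hN_h$ converge to positive limits $w_g^*$. In this case
Alonso-Revenga et al.\ (2016) replace $nN$ in (\ref{T}) by $\sum_gn_gN_g$. They
replace $\widetilde\vartheta$ by $\sum_gw_g\widetilde\vartheta_g$, where
$\widetilde\vartheta_g$ measures the dispersion within group $g$. Put
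$n^*=\sum_gw_g^*n_g$ and $\nu^*=n^*/\vartheta_{n^*}$.

\begin{corollary}
If (R) holds in each group, then the test-statistic converges in law to $Q_{\bV}$
for a composition matrix $\bV$. Theorem \ref{ThStar} remains true when the
supremum includes these sampling schemes. The bound (\ref{HS}) and Theorem
\ref{ThMain}(a) hold with $\nu^*$ in place of $\nu$.
\end{corollary}

\begin{proof}
Let $\bV_g$ be the matrix (\ref{V}) of group $g$. The proof of Theorem \ref{ThL}
gives the limit $Q_{\bV}$ with
$\bV=\sum_gw_g^*\vartheta_{n_g}\bV_g/\vartheta_{n^*}$. This is a convex
combination of composition matrices. By (\ref{HS}) and the triangle inequality,
\[
\|\bV-\bI_d\|_2\le\sqrt{\frac dM}\,\sum_g
\frac{w_g^*(n_g-\vartheta_{n_g})}{\vartheta_{n^*}}=\sqrt{\frac dM}\,(\nu^*-1).
\]
Lemma \ref{LemQ}(c) then applies as before.
\end{proof}

\section{Numerical example\label{sec5}}

The housing satisfaction data of Brier (1980), analyzed by Alonso-Revenga et al.\
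(2016), form a $3\times3$ table. For this shape the worst case can be computed
exactly. By (\ref{odd}), $\bV-\bI_4$ is a multiple of the tensor square of the
$2\times2$ rotation through a right angle. Its eigenvalues are therefore $\pm\tau$,
each twice, and $0\le\tau\le\min\{1,(\nu-1)/3\}$ by (\ref{HS}). Thus $Q_{\bV}$ is a
sum of two independent exponential variables. For $\tau>0$,
\begin{equation}
\Pr(Q_{\bV}>x)=\frac{H(1+\tau)-H(1-\tau)}{2\tau},\qquad
H(\lambda)=\lambda e^{-x/(2\lambda)},\quad H(0)=0. \label{tail}
\end{equation}
This is the average of $\frac12(H'(1+s)+H'(1-s))$ over $0\le s\le\tau$. For
$x\ge6$ it increases with $\tau$, because
\[
\log\frac{H''(1+s)}{H''(1-s)}=\frac{xs}{1-s^2}-3\log\frac{1+s}{1-s}\ge0 .
\]

The following clusters attain the bound on $\tau$. Select a random row with
probability $1/4$, a random column with probability $1/4$, and a random wrapped
diagonal $\{(i,\,i+t\bmod3):i=1,2,3\}$ with probability $1/2$. Distribute the
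individuals symmetrically over its three cells, so that two of them share a cell
with probability $r$. Two individuals in different cells differ by each of
$\pm(1,0)$ and $\pm(0,1)$ with probability $1/8$, and by each of $\pm(1,1)$ with
probability $1/4$. Hence, with $\eta$ as in Corollary \ref{CorP},
\[
\rho^2=\frac{9r-1}{8},\qquad
\Delta((i,j),(i',j'))=\frac{1-\rho^2}{81}\,\eta(i-i')\eta(j-j').
\]
So (R) holds, and $\tau=(\nu-1)/3$. The splits $2+2+1$ and $2+2+2$ give $r=1/5$.
Mixing them with clusters that occupy a single cell gives every $\rho^2\ge0.1$ for
$n=5$ and $n=6$.

In particular, for $n=6$ and $\rho^2=0.1$ the limit of $\widetilde T$ is
$2\chi_2^2$ instead of $\chi_4^2$. Therefore
$\alpha_R^*=\exp(-\chi^2_{4,\alpha}/4)$ whenever $\chi^2_{4,\alpha}\ge6$. Table
\ref{t1} compares this value with the limits in Theorem \ref{ThStar}.

\begin{table}[htbp]\centering\small
\begin{tabular}{ccccccc}\hline
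 & $3\times3$ table & \multicolumn{5}{c}{$J\to\infty$}\\
$\alpha$ & & $I=3$ & $I=4$ & $I=5$ & $I=9$ & $I\to\infty$\\\hline
$0.05$ & $0.093$ & $0.122$ & $0.171$ & $0.205$ & $0.280$ & $0.5$\\
$0.01$ & $0.036$ & $0.050$ & $0.090$ & $0.122$ & $0.205$ & $0.5$\\\hline
\end{tabular}
\caption{Largest asymptotic size $\alpha_R^*$ under condition (R).\label{t1}}
\end{table}

In the housing data, $18$ of the $20$ clusters have size $5$. The design effect
$1.5869$, reported for the quasi-maximum likelihood fit, corresponds to
$\rho^2\approx0.15$. As an illustration, take $n=5$ and $\rho^2=0.15$. Then
$\tau\le17/24$, and (\ref{tail}) gives $\alpha_R(5,0.15)=0.075$ at $\alpha=0.05$.
The reported likelihood-ratio test-statistic, $9.7014$, has asymptotic $p$-value
$0.046$ under (P). Under (R), with these $n$ and $\rho^2$, its largest asymptotic
$p$-value is $0.070$.

\begin{thebibliography}{99}\small
\bibitem{AMP} Alonso-Revenga, J. M., Mart\'{\i}n, N. and Pardo, L. (2016).
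Semiparametric clustered overdispersed multinomial goodness-of-fit of log-linear
models. arXiv:1609.07330.
\bibitem{Al} Altham, P. M. E. (1976). Discrete variable analysis for individuals
grouped into families. \emph{Biometrika}, 63, 263--269.
\bibitem{Be} Bedrick, E. J. (1983). Adjusted chi-squared tests for
cross-classified tables of survey data. \emph{Biometrika}, 70, 591--595.
\bibitem{Br} Brier, S. S. (1980). Analysis of contingency tables under cluster
sampling. \emph{Biometrika}, 67, 591--596.
\bibitem{CCKS} Calderbank, A. R., Cameron, P. J., Kantor, W. M. and Seidel, J. J.
(1997). $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean
line-sets. \emph{Proc. London Math. Soc.}, 75, 436--480.
\bibitem{Ch} Choi, M.-D. (1975). Positive semidefinite biquadratic forms.
\emph{Linear Algebra Appl.}, 12, 95--100.
\bibitem{Co} Cohen, J. E. (1976). The distribution of the chi-squared statistic
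under clustered sampling from contingency tables. \emph{J. Amer. Statist. Assoc.},
71, 665--670.
\bibitem{Fe} Fellegi, I. P. (1980). Approximate tests of independence and goodness
of fit based on stratified multistage samples. \emph{J. Amer. Statist. Assoc.},
75, 261--268.
\bibitem{GP} Gil-Pelaez, J. (1951). Note on the inversion theorem.
\emph{Biometrika}, 38, 481--482.
\bibitem{HSE} Holt, D., Scott, A. J. and Ewings, P. D. (1980). Chi-squared tests
with survey data. \emph{J. Roy. Statist. Soc. A}, 143, 303--320.
\bibitem{Pal} Paley, R. E. A. C. (1933). On orthogonal matrices.
\emph{J. Math. and Phys.}, 12, 311--320.
\bibitem{Par} Pardo, L. (2006). \emph{Statistical Inference Based on Divergence
Measures}. Chapman \& Hall/CRC.
\bibitem{RS1} Rao, J. N. K. and Scott, A. J. (1981). The analysis of categorical
data from complex sample surveys: chi-squared tests for goodness of fit and
independence in two-way tables. \emph{J. Amer. Statist. Assoc.}, 76, 221--230.
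\bibitem{RS2} Rao, J. N. K. and Scott, A. J. (1984). On chi-squared tests for
multiway contingency tables with cell proportions estimated from survey data.
\emph{Ann. Statist.}, 12, 46--60.
\bibitem{Sh} Shapiro, D. B. (2000). \emph{Compositions of Quadratic Forms}.
De Gruyter.
\bibitem{SB} Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities
for Gaussian quadratic forms. \emph{Probab. Theory Related Fields}, 126, 184--202.
\end{thebibliography}

\end{document}
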